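# How Many Levels Does a Shadow Variable Need? Sharp Limits for Difference-in-Differences in a Gaussian-Type Model With a Nonparametric Odds Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the average treatment effect on the treated (ATT) in a difference-in-differences (DID) design with outcomes missing not at random. The only covariate is a shadow variable with $k$ levels, which exponentially tilts a respondent outcome density with Gaussian tails. The log odds of nonresponse is an unknown Lipschitz function. Under overlap and bounded parameters, we show that at every law in the model, every honest confidence interval has expected length at least a constant times
$$n^{-1/2}\max\{1,\ k^{-1/2}n^{1/(4k-2)}\}.$$
For $2\le k\le n^{1/10}$ we construct laws, depending on $n$, at which this order is attained. The constants do not depend on $k$. A binary shadow variable therefore never gives a better order than $n^{-1/3}$, and root-$n$ length first becomes possible at about $\tfrac12\log n/\log\log n$ levels. For fixed $k$, a weighting estimator attains the local minimax rate at every law. For $k=2$ it can use the exponential odds ratio of Li and Mu (2026), fitted separately in each group, even when that model is wrong.

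## 1. Introduction

A shadow variable predicts an incompletely observed outcome and is excluded from the response mechanism. Under a completeness condition it identifies the odds ratio that links response to the outcome (D'Haultfœuille 2010; Miao et al. 2024). Completeness fails for a continuous outcome and a categorical shadow variable. The usual remedy is a parametric response model (Wang, Shao and Kim 2014; Beppu and Morikawa 2024).

Li and Mu (2026) bring this approach to DID. Their Example 1 combines normal outcome changes, a binary shadow variable and the odds ratio $\exp(-\gamma\Delta Y)$. Their estimator is root-$n$ consistent when the working models are correct. In their application, the correlation between the shadow variable and the outcome change is only $-0.037$. This raises the question of how much precision survives without the parametric odds ratio, and how the answer depends on the strength and the number of levels of the shadow variable.

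Three lines of work are closest to this question. First, Li, Miao and Tchetgen Tchetgen (2023), building on Severini and Tripathi (2012), obtain root-$n$ inference without completeness when some function of the shadow variable is conditionally unbiased for the outcome. No such function exists in the normal example. Second, Chen, Simchi-Levi and Xiong (2026) characterize and estimate sharp bounds for a discrete outcome when completeness fails; see Freyberger and Horowitz (2015) for discrete instruments. Third, Bücker (2026), who credits the formulation to Nakano and Hoshino, lets relevance vanish in a point-identified model, where weakness only costs information. To our knowledge, these works do not determine the best accuracy that $k$ levels allow.

In our model, weakness has two effects. It increases sampling error, but it also reduces the error caused by an unknown odds ratio. Davezies, D'Haultfœuille and Laage (2021) find a related effect in fixed-effects logit models, where bounds on average effects are narrow when the index varies little.

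In this paper, we resolve this trade-off in a semiparametric extension of the normal example. Theorems 1 and 2 give the best possible interval length, uniformly in the number of levels, and locate the threshold for root-$n$ inference. Theorem 3 gives the rate at each individual law for fixed $k$, and shows that the weighting procedure of Li and Mu attains it with suitable working models.

The proofs draw on established methods. These are the duality between two-point bounds and linear estimators (Donoho and Liu 1991; Donoho 1994; Low 1997), bias-aware intervals (Armstrong and Kolesár 2018), and Turán's method for exponential sums (Turán 1984; Nazarov 1993; Montgomery 1994).

## 2. Setup

There are two periods, a treatment indicator $D$, and a shadow variable $Z\in\{1,\dots,k\}$, $k\ge2$, whose levels all have positive probability. The post-treatment outcome is observed when $R=1$. The data are $n$ independent copies of $(RY_1,Y_0,R,D,Z)$. We abbreviate the outcome change $\Delta Y=Y_1-Y_0$ to $Y$. The target is
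$$\tau=\mathbb E[Y_1(1)-Y_1(0)\mid D=1].$$

Fix $\kappa\in(0,1/2]$, $M\ge1$ and $\Gamma\ge1$. Let $\phi$ be the standard normal density. Let $\mathcal O(\Gamma)$ be the set of positive functions $o$ on $\mathbb R$ such that $|\log o(0)|\le\Gamma$ and $\log o$ is $\Gamma$-Lipschitz.

**Assumption 1 (DID Design).**

(i) $Y_1=DY_1(1)+(1-D)Y_1(0)$ and $Y_0=Y_0(0)$.

(ii) $\mathbb E[Y_1(0)-Y_0(0)\mid Z,D]$ does not depend on $D$.

(iii) $\kappa\le\Pr(D=1\mid Z)\le1-\kappa$.

**Assumption 2 (Response Mechanism).** For some $o_0,o_1\in\mathcal O(\Gamma)$,
$$\Pr(R=1\mid Y,D=d,Z)=\{1+o_d(Y)\}^{-1}.$$

**Assumption 3 (Respondent Outcomes).** For some $f_0,f_1\in\mathcal O(\Gamma)$ and $\mu_{dz}\in[-M,M]$,
$$p(y\mid D=d,Z=z,R=1)\propto f_d(y)\,\phi(y-\mu_{dz}).$$

Assumption 2 contains the exclusion restriction. The odds ratio is $o_d(y)/o_d(0)$, and the exponential model is the case of linear $\log o_d$.

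Assumption 3 concerns only observed data. The choice $f_d=1$ gives normal respondents in each cell, a cell-by-cell version of Example 1 of Li and Mu with unit variance. The choice $f_d\propto1/(1+o_d)$ gives normal full-data outcomes, as in each covariate stratum of their simulation. The spread of $\mu_{d1},\dots,\mu_{dk}$ measures the strength of the shadow variable.

Let $\mathcal P_k(\Gamma)$ be the set of laws satisfying Assumptions 1–3. An interval is *honest* if it covers $\tau(P)$ with probability at least $0.95$ under every $P\in\mathcal P_k(2\Gamma)$. We evaluate its length at laws in $\mathcal P_k(\Gamma)$, which avoids the boundary of the model. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $(\kappa,M,\Gamma)$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

Put $p_z=\Pr(Z=z\mid D=1)$, and define
$$\|h\|_p^2=\sum_zp_zh_z^2,\qquad \mathbb E_d[\psi]=\sum_zp_z\,\mathbb E[\psi\mid D=d,Z=z].$$
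By Assumption 1, $\tau=\mathbb E_1[Y]-\mathbb E_0[Y]$. In cell $(d,z)$, the joint density of $(Y,R)$ at $(y,r)$ is $\nu_{dz}f_d(y)o_d(y)^{1-r}\phi(y-\mu_{dz})$, where
$$\nu_{dz}^{-1}=\int f_d(y)\{1+o_d(y)\}\phi(y-\mu_{dz})\,dy.$$

Suppose that the value $h_z$ is imputed to each nonrespondent at level $z$. Define
$$\rho_{d,h}(y)=\sum_zp_z\nu_{dz}(y-h_z)\phi(y-\mu_{dz}).$$
The joint density gives, for every $h\in\mathbb R^k$ and every odds function $o$,
$$\mathbb E_d[Y]=\mathbb E_d[RY+(1-R)h_Z]+\mathbb E_d[R\,o_d(Y)(Y-h_Z)],\tag{1}$$
$$\mathbb E_d[R\,o(Y)(Y-h_Z)]=\int o\,f_d\,\rho_{d,h}.\tag{2}$$
Thus $\rho_{d,h}$ governs the bias of imputation.

**Example 1.** Let $k=2$, $p_1=p_2$, $f_1=o_1=1$ and $(\mu_{11},\mu_{12})=(-\delta/2,\delta/2)$. Impute $h=(-2/\delta,2/\delta)$. Then
$$\mathbb E[h_Z\mid Y=y,D=1]=\frac2\delta\tanh\frac{\delta y}2=y+O(\delta^2|y|^3).$$
The bias bound is of order $\delta^2$ and the standard error is of order $1/(\delta\sqrt n)$. They balance at $\delta=n^{-1/6}$, where both are of order $n^{-1/3}$. The next section shows that no binary shadow variable in the model allows a better order.

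## 3. Lower Bound, Attainment and Estimation

Define
$$r_{n,k}=n^{-1/2}\max\{1,\ k^{-1/2}n^{1/(4k-2)}\}.$$

### 3.1 Lower Bound

**Theorem 1.** Let $\eta\in(0,1]$. There is $c>0$, depending only on $(\kappa,M,\Gamma,\eta)$, with the following property. For all $n\ge1$, $k\ge2$ and $P\in\mathcal P_k(\Gamma)$, some $P'\in\mathcal P_k(2\Gamma)$ satisfies:

(i) $P$ and $P'$ have the same law of $(D,Z)$ and the same law of $Y$ given $(D,Z,R=1)$, and $|\log(o_d'/o_d)|\le\eta$ for $d=0,1$;

(ii) the laws of the $n$ observations under $P$ and $P'$ are within total variation distance $1/4$;

(iii) $|\tau(P')-\tau(P)|\ge c\,r_{n,k}$.

Consequently, every honest interval $I$ has $\mathbb E_P|I|\ge0.65\,c\,r_{n,k}$. Every estimator has mean absolute error at least $\tfrac38c\,r_{n,k}$ under $P$ or $P'$.

The proof is in Appendices A.1–A.3. The bound holds at every law, including those where the exponential odds ratio is exactly right. It also holds when the propensity score and the respondent densities are known, and the odds are known up to a fixed factor arbitrarily close to one.

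### 3.2 Attainment

Let $N_{dz}$ and $N_d$ be the cell and group sizes, and put $\hat p_z=N_{1z}/N_1$. Write $\bar\psi_{dz}$ for the sample mean of $\psi$ in cell $(d,z)$. With the convention $0/0=0$, define $\widehat{\mathbb E}_d[\psi]=\sum_z\hat p_z\bar\psi_{dz}$. For a fixed $h\in\mathbb R^k$, set
$$\hat T_h=(\widehat{\mathbb E}_1-\widehat{\mathbb E}_0)[RY+(1-R)h_Z],\qquad \hat B_d=\sup_{o\in\mathcal O(2\Gamma)}\big|\widehat{\mathbb E}_d[R\,o(Y)(Y-h_Z)]\big|.$$
For a sufficiently large constant $C_*$, let
$$I_h=\hat T_h\pm\left[\hat B_0+\hat B_1+C_*\left\{\frac{1+\|h\|_{\hat p}}{\sqrt n}+\frac{k(1+\|h\|_\infty)}n\right\}\right].\tag{3}$$

We now construct the favourable laws. Let $x_z$ and $\lambda_z$ be the nodes and weights of the $k$-point Gauss quadrature rule for the weight $1-x^2$ on $[-1,1]$. Take any $f,o\in\mathcal O(\Gamma)$. Let $P^*$ have $f_0=f_1=f$, $o_0=o_1=o$, $\Pr(D=1\mid Z)=1/2$, and
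$$\mu_{0z}=\mu_{1z}=\delta x_z,\qquad p_z\propto\frac{\lambda_z(1-x_z^2)}{\nu_{1z}},\qquad \delta=\min\Big\{1,\ \tfrac12\sqrt k\,n^{-1/(4k-2)}\Big\}.$$
The imputed values are
$$h^*_z=\delta x_z+\frac{4x_z}{\delta(1-x_z^2)}.$$

**Theorem 2.** The interval $I_h$ is honest for every $n$, $k$ and $h$. If $2\le k\le n^{1/10}$, then $\mathbb E_{P^*}|I_{h^*}|\le C\,r_{n,k}$.

The proof is in Appendices A.4 and A.5. Let $\ell_{n,k}$ be the infimum of $\mathbb E_P|I|$ over honest intervals $I$ and laws $P\in\mathcal P_k(\Gamma)$.

**Corollary 1.** Uniformly over $2\le k\le n^{1/10}$, we have $\ell_{n,k}\asymp r_{n,k}$. For sequences $k=k_n$ in this range and any fixed $\epsilon>0$,
$$k\le\Big(\frac12-\epsilon\Big)\frac{\log n}{\log\log n}\ \Longrightarrow\ \sqrt n\,\ell_{n,k}\to\infty,$$
$$k\ge\Big(\frac12+\epsilon\Big)\frac{\log n}{\log\log n}\ \Longrightarrow\ \sqrt n\,\ell_{n,k}=O(1).$$

The implications hold because $k^{-1/2}n^{1/(4k-2)}$ decreases in $k$ and equals $(\log n)^{1/(4a)-1/2+o(1)}$ when $k\sim a\log n/\log\log n$. For fixed $k$ the best order is $n^{-(k-1)/(2k-1)}$. This is $n^{-1/3}$, $n^{-2/5}$ and $n^{-3/7}$ for two, three and four levels.

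### 3.3 Estimation

Corollary 1 describes the most favourable laws. For fixed $k$, the difficulty at an arbitrary law is measured by
$$\omega_n(P)=\sum_{d=0}^1\inf_{h\in\mathbb R^k}\left\{\int|\rho_{d,h}|+\frac{1+\|h\|_p}{\sqrt n}\right\}.$$
The following procedure attains this rate without choosing $h$ or estimating $f_d$ or $\mu_{dz}$.

**Step 1:** Choose a working class $\mathcal W$. For any $k$, one may take $\mathcal W=\mathcal O(\Gamma')$. For $k=2$, one may instead take $\mathcal W=\{e^{a-\gamma y}:|a|,|\gamma|\le\Gamma'\}$.

**Step 2:** Put $\psi^o=R\{1+o(Y)\}-1$. In each group, let $\hat o_d$ be a measurable minimizer over $\mathcal W$ of
$$\mathcal J_d(o)=\sum_z\hat p_z\big(\bar\psi^{\,o}_{dz}\big)^2.$$

**Step 3:** Report
$$\hat\tau=\widehat{\mathbb E}_1[R\{1+\hat o_1(Y)\}Y]-\widehat{\mathbb E}_0[R\{1+\hat o_0(Y)\}Y].$$

If no cell is empty and the moment equations have a solution in $\mathcal W$, the exponential version is the estimator of Li and Mu with saturated moments, a saturated propensity score and group-specific $(a,\gamma)$. Their numerical work uses a common $\gamma$, which the next theorem does not cover.

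**Theorem 3.** Fix $k\ge2$, and let $\Gamma'$ be sufficiently large in terms of $(M,\Gamma)$. The following hold with constants that may also depend on $k$, $\Gamma'$ and $\eta$.

(i) For either working class, every $n$ and every $P\in\mathcal P_k(2\Gamma)$,
$$\mathbb E_P|\hat\tau-\tau(P)|\le C\,\omega_n(P).$$

(ii) Theorem 1 holds with $\omega_n(P)$ in place of $r_{n,k}$, and with a law $P'$ satisfying $\omega_n(P')\le C\omega_n(P)$.

The proof is in Appendix A.6. Thus $\hat\tau$ is locally minimax in rate, in the two-point sense. Its error is at most of order $\omega_n(P)$ at both $P$ and $P'$, and no estimator has error of smaller order at both.

**Remark 1.** The functions $\rho_{d,h}$, $h\in\mathbb R^k$, form a finite-dimensional affine space that excludes zero. Hence $\omega_n(P)$ stays bounded away from zero for a fixed $P$. Vanishing error requires laws that change with $n$, as in weak-instrument asymptotics. Theorems 1–3 are finite-sample statements.

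## 4. Explicit Rates and the Binary Example

Define $\delta_d=\max_z\mu_{dz}-\min_z\mu_{dz}$, $\Omega_d(x)=\prod_z(x-\mu_{dz})$, and
$$\beta_d=\sum_{j=0}^{k-1}\Big|\sum_zp_z\,\Omega_d'(\mu_{dz})\,\mu_{dz}^{\,j}\Big|.$$

**Proposition 1.** Fix $k\ge2$ and $\kappa'>0$. Suppose that $P\in\mathcal P_k(\Gamma)$ has $p_z\ge\kappa'$ and $|\mu_{dz}-\mu_{dz'}|\ge\kappa'\delta_d>0$ for all $d$ and $z\ne z'$. With constants that also depend on $(k,\kappa')$,
$$\omega_n(P)\asymp\sum_{d=0}^1\min\Big\{1,\ \beta_d+\frac1{\delta_d\sqrt n}\Big\}.$$

The proof is in Appendix A.7. For $k=2$ we have $\beta_d=\delta_d\{|p_2-p_1|+|p_2\mu_{d2}-p_1\mu_{d1}|\}$, so
$$\omega_n(P)\asymp\sum_{d=0}^1\min\Big\{1,\ |p_2-p_1|\,\delta_d+\delta_d^2+\frac1{\delta_d\sqrt n}\Big\}.$$

Under the conditions of Proposition 1, this has three consequences.

1. The exponential estimator of Section 3.3 is consistent whenever $\delta_d\to0$ and $\sqrt n\,\delta_d\to\infty$ in both groups, whatever the shape of the Lipschitz log odds.
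2. A strong binary shadow variable leaves an error of constant order that no method can remove uniformly.
3. The balance of $Z$ among the treated governs the bias in both groups. The best order is $n^{-1/3}$ when $p_1=p_2$, and $n^{-1/4}$ when $p_1\ne p_2$ are fixed.

## 5. Conclusion

In a Gaussian-type DID model with Lipschitz log odds of nonresponse, we have determined the best precision available from a shadow variable with $k$ levels. A root-$n$ theorem cannot be extended to this nonparametric class with a bounded number of levels. Even the most favourable laws need about $\tfrac12\log n/\log\log n$ levels. For two levels, a group-specific exponential odds ratio already attains the best possible rate, even when it is misspecified.

Assumption 3 matters. With a bounded outcome and $\Pr(Z=1\mid Y)$ linear in $Y$, two levels can give root-$n$ estimation (Li, Miao and Tchetgen Tchetgen 2023, Example 1). The interval (3) serves to establish the rate, and its constant is not tuned for practice. We have not treated continuous covariates, and we do not know whether Theorem 3 holds with constants independent of $k$.

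## Appendix

Write $m_{dz}=\mathbb E[Y\mid D=d,Z=z]$ and $q_{dz}=\Pr(R=1\mid D=d,Z=z)$. Every member of $\mathcal O(\Gamma)$ lies between $e^{-\Gamma(1+|y|)}$ and $e^{\Gamma(1+|y|)}$. Hence $\nu_{dz}$, $q_{dz}$ and $1-q_{dz}$ lie in $[c,C]$, and $|m_{dz}|\le C_0$ for a constant $C_0$. Overlap gives $\Pr(D=d,Z=z)\asymp p_z$.

Let $H_j$ be the monic Hermite polynomials for $\phi$, so that $\int H_j^2\phi=j!$ and $\int H_j(y)\phi(y-\mu)\,dy=\mu^j$.

### A.1 An Inequality for Exponential Sums

The following lemma combines Fejér's kernel with a Turán-type extrapolation. It requires neither separation of the $\mu_z$ nor a lower bound on the weights.

**Lemma 1.** Let $v_1,\dots,v_k\ge0$ sum to one. Let $\mu_z$ and $b_z$ be real, and let $A\ge\max\{1,\sum_zv_z|b_z|\}$. Then $F(t)=\sum_zv_z(it-b_z)e^{it\mu_z}$ satisfies
$$F^*:=\max_{0\le t\le2\sqrt k}|F(t)|\ \ge\ A\,(60A\sqrt k)^{-(2k-1)}.$$

*Proof.* Put $\zeta_z=e^{i\mu_z/\sqrt k}$, $s_j=\sum_zv_z\zeta_z^j$, $a_j=F(j/\sqrt k)$ and $J=\lceil10Ak^{3/2}\rceil$.

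We first show that $|a_j|>A$ for some $0\le j<J$. Otherwise $|s_j|\le\min\{1,2A\sqrt k/|j|\}$ for $0<|j|<J$, and so
$$\sum_{|j|<J}|s_j|^2\le1+2\int_0^\infty\min\{1,4A^2k/x^2\}\,dx=1+8A\sqrt k<\frac Jk.$$
On the other hand, keeping only the terms $z=z'$ gives
$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)|s_j|^2=\frac1J\sum_{z,z'}v_zv_{z'}\Big|\sum_{j=0}^{J-1}(\zeta_z\bar\zeta_{z'})^j\Big|^2\ge J\sum_zv_z^2\ge\frac Jk.$$
This is a contradiction. Fix $j<J$ with $|a_j|>A$.

Define a linear functional on polynomials by
$$\mathcal L(Q)=\sum_zv_z\{ik^{-1/2}\zeta_zQ'(\zeta_z)-b_zQ(\zeta_z)\}.$$
It satisfies $\mathcal L(\zeta^l)=a_l$ and vanishes on multiples of $\prod_z(\zeta-\zeta_z)^2$. List the roots of this product as $\xi_1,\dots,\xi_{2k}$. Modulo the product, Newton's interpolation formula gives
$$\zeta^j\equiv\sum_{l=0}^{2k-1}c_l\prod_{u=1}^l(\zeta-\xi_u).$$
The divided difference $c_l$ is the sum of the $\binom jl$ monomials of degree $j-l$ in $\xi_1,\dots,\xi_{l+1}$, and is zero if $l>j$. Thus $|c_l|\le\binom Jl$.

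The coefficients of the $l$-th product have absolute sum at most $2^l$, and $|a_0|,\dots,|a_{2k-1}|\le F^*$. Applying $\mathcal L$, we obtain
$$A<F^*\,2^{2k-1}\sum_{l=0}^{2k-1}\binom Jl\le F^*\Big(\frac{2eJ}{2k-1}\Big)^{2k-1}\le F^*(60A\sqrt k)^{2k-1}.$$
The last step uses $J\le11Ak^{3/2}$ and $2k-1\ge k$. ∎

### A.2 Construction of the Alternative Law

Let $\mathcal G$ consist of the functions $e^{-y^2/2}u(y)$ with $|u|\le1$ and $u$ 1-Lipschitz. Define
$$\|\rho\|_*=\sup_{g\in\mathcal G}\int g\rho,\qquad \omega_d^*=\inf_h\Big\{\|\rho_{d,h}\|_*+\frac{1+\|h\|_p}{\sqrt n}\Big\}.$$

**Lemma 2.** For each $P\in\mathcal P_k(\Gamma)$ and each $d$, some $P'\in\mathcal P_k(2\Gamma)$ satisfies parts (i) and (ii) of Theorem 1, together with
$$|\tau(P')-\tau(P)|\ge c\,\omega_d^*,\qquad \omega_n(P')\le C\omega_n(P).$$
The constants may depend on $\eta$, but not on $k$.

*Proof.* We suppress $d$. For $g\in\mathcal G$, put $e_z(g)=\nu_z\int g(y)\phi(y-\mu_z)\,dy$. Then $|e_z(g)|\le C$ and
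$$\int g\rho_h=\int g\rho_m-\sum_zp_ze_z(g)(h_z-m_z).\tag{4}$$
Let
$$W=\inf_h\{\|\rho_h\|_*+\|h-m\|_p/\sqrt n\}.$$
We have $\rho_m\ge c$ on $[C_0+1,C_0+3]$. Taking $u$ to be a tent function on this interval shows that $\|\rho_m\|_*\ge c$. By (4), $\|\rho_h\|_*+C\|h-m\|_p\ge c$ for every $h$. Therefore
$$W\ge c/\sqrt n,\qquad \omega^*\le W+(1+C_0)/\sqrt n\le CW.\tag{5}$$

Consider the set
$$\mathcal K=\Big\{\Big(\int g\rho_m,\ e(g)-e'\Big):g\in\mathcal G,\ \|e'\|_p\le n^{-1/2}\Big\}\subset\mathbb R^{1+k}.$$
It is convex and contains the origin. It is compact by the Arzelà–Ascoli theorem and dominated convergence. For a continuous function that is affine in each argument, an infimum over a convex set and a maximum over a compact convex set may be interchanged (Sion 1958). Hence, by (4),
$$W=\inf_{b\in\mathbb R^k}\max_{(x,e)\in\mathcal K}\Big\{x-\sum_zp_ze_zb_z\Big\}=\max\{x:(x,0)\in\mathcal K\}.$$
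So some $g\in\mathcal G$ has $\int g\rho_m=W$ and $\|e\|_p\le n^{-1/2}$, where $e=e(g)$.

In group $d$, replace $o$ by $o'=o+\varepsilon g/f$. Keep $f$, $\mu$, the other group and the law of $(D,Z)$ unchanged. The function $g/(fo)$ is bounded by $C$ and is $C$-Lipschitz. For a small constant $\varepsilon>0$, the function $\log(o'/o)$ is therefore bounded by $\eta$ and is $\eta$-Lipschitz. Thus $o'\in\mathcal O(2\Gamma)$.

To complete $P'$, draw $Y_0$ from its conditional law under $P$ given $(D,Z,R,RY)$. Give the counterfactual change $Y_1(0)-Y_0$ of treated units the control law of $Y$ given $Z$. Then Assumption 1 and part (i) hold.

Direct calculation gives
$$\frac{\nu_z'}{\nu_z}=\frac{q_z'}{q_z}=\frac1{1+\varepsilon e_z},\qquad m_z'-m_z=\frac{\varepsilon t_z}{1+\varepsilon e_z},$$
where $t_z=\nu_z\int(y-m_z)g(y)\phi(y-\mu_z)\,dy$. Here $|t_z|\le C$ and $\sum_zp_zt_z=W$. By (5), for a sufficiently small constant $\varepsilon$,
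$$|\tau(P')-\tau(P)|\ge\varepsilon W-C\varepsilon^2\|e\|_p\ge\varepsilon W/2\ge c\,\omega^*.$$

The two observed-data laws differ only through the probabilities $q_z$. For one observation,
$$\chi^2(P',P)=\sum_z\Pr(D=d,Z=z)\frac{(q_z'-q_z)^2}{q_z(1-q_z)}\le C\varepsilon^2\|e\|_p^2\le\frac{C\varepsilon^2}n.$$
For $n$ observations, the total variation distance is at most $\frac12(\exp(C\varepsilon^2)-1)^{1/2}$. This is at most $1/4$ for small $\varepsilon$, which gives part (ii).

Finally, replacing $\nu$ by $\nu'$ changes $\rho_h$ in $L^1$ by at most
$$C\sum_zp_z|e_z|(1+|h_z|)\le C(1+\|h\|_p)/\sqrt n.$$
Hence $\omega_n(P')\le C\omega_n(P)$. ∎

### A.3 Proof of Theorem 1

By Lemma 2, it suffices for (i)–(iii) to prove $\omega_1^*\ge c\,r_{n,k}$. Suppress $d=1$ and fix $h$. A Gaussian integral gives
$$\int e^{2ity-y^2/2}\rho_h(y)\,dy=\frac{e^{-t^2}}{\sqrt2}\sum_zp_z\nu_ze^{-\mu_z^2/4}\{it-(h_z-\mu_z/2)\}e^{it\mu_z}.$$

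Apply Lemma 1 with $v_z\propto p_z\nu_ze^{-\mu_z^2/4}$ and $b_z=h_z-\mu_z/2$. The normalizing sum lies in $[c,C]$ and $v_z\le Cp_z$, so we may take $A=C(1+\|h\|_p)$.

For $0\le t\le2\sqrt k$, both $\pm\cos(2ty)/(4\sqrt k)$ and $\pm\sin(2ty)/(4\sqrt k)$ are admissible choices of $u$. Hence, for a constant $C_1$,
$$\|\rho_h\|_*\ge c\,k^{-1/2}e^{-4k}A(60A\sqrt k)^{-(2k-1)}\ge A(C_1A\sqrt k)^{-(2k-1)}.$$

Put $A_0=n^{1/(4k-2)}/(C_1\sqrt k)$. The right side decreases in $A$ and equals $A_0/\sqrt n$ at $A=A_0$. So $A\le A_0$ implies $\|\rho_h\|_*\ge A_0/\sqrt n$. Since also $A\ge1$, in all cases
$$\|\rho_h\|_*+A/\sqrt n\ge\max\{1,A_0\}/\sqrt n.$$
This proves $\omega_1^*\ge c\,r_{n,k}$.

Under $P$, an honest interval contains $\tau(P')$ with probability at least $0.70$. It therefore contains both $\tau(P)$ and $\tau(P')$ with probability at least $0.65$. For an estimator, the triangle inequality and (ii) show that the two mean absolute errors sum to at least $\frac34|\tau(P')-\tau(P)|$. ∎

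### A.4 Sampling Error

Fix $\Gamma'\ge2\Gamma$, on which constants may now depend. Define
$$U_d(h)=\big|(\widehat{\mathbb E}_d-\mathbb E_d)[RY+(1-R)h_Z]\big|+\sup_{o\in\mathcal O(\Gamma')}\big|(\widehat{\mathbb E}_d-\mathbb E_d)[R\,o(Y)(Y-h_Z)]\big|.$$

**Lemma 3.** The following hold under every $P\in\mathcal P_k(2\Gamma)$.

(a) $\mathbb E\,U_d(h)\le C(1+\|h\|_p)/\sqrt n+C\sum_z(1+|h_z|)\min\{p_z,1/n\}$.

(b) $\mathbb E\big|\|h\|_{\hat p}-\|h\|_p\big|\le C\|h\|_\infty/\sqrt n$, and $\mathbb E\|h\|_{\hat p}^2\le\|h\|_p^2$.

(c) If $\psi$ has mean zero and second moment at most $C$ in every cell of group $d$, then $\mathbb E\sum_z\hat p_z\bar\psi_{dz}^2\le Ck/n$.

*Proof.* We use $\mathbb E[1/(X+1)]\le1/\{(N+1)\pi\}$ for $X\sim\mathrm{Bin}(N,\pi)$. In particular, $\mathbb E[1/(N_d+1)]\le C/n$. We first claim that
$$\mathbb E\frac{\hat p_z}{N_{dz}+1}\le\frac Cn,\qquad \mathbb E\frac{\hat p_z^2}{N_{dz}+1}\le\frac{Cp_z}n.\tag{6}$$
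Condition on $N_1$. The first two moments of $\hat p_z$ are at most $p_z$ and $p_z^2+2p_z/(N_1+1)$. For $d=1$, use $\hat p_z/(N_{1z}+1)\le2/(N_1+1)$. For $d=0$, the count $N_{0z}$ is conditionally independent of $\hat p_z$, and
$$\mathbb E\Big[\frac1{N_{0z}+1}\,\Big|\,N_1\Big]\le\min\Big\{1,\frac C{(N_0+1)p_z}\Big\}.$$
Averaging over $N_1$ proves (6).

Let $\psi$ have mean $\psi_z$ and second moment $\sigma_z^2$ in cell $(d,z)$. Then
$$(\widehat{\mathbb E}_d-\mathbb E_d)[\psi]=\sum_{z:N_{dz}>0}\hat p_z(\bar\psi_{dz}-\psi_z)+\sum_z(\hat p_z-p_z)\psi_z-\sum_{z:N_{dz}=0}\hat p_z\psi_z.$$
Given the cell counts, the first sum has independent centred terms. By (6), its second moment is at most $C\|\sigma\|_p^2/n$. The second sum has second moment at most $\|\sigma\|_p^2\,\mathbb E[1/\max(N_1,1)]$. For the third, (6) gives $\mathbb E[\hat p_z1\{N_{dz}=0\}]\le\min\{p_z,C/n\}$. Thus
$$\mathbb E\big|(\widehat{\mathbb E}_d-\mathbb E_d)[\psi]\big|\le C\|\sigma\|_p/\sqrt n+C\sum_z\sigma_z\min\{p_z,1/n\}.\tag{7}$$

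For (a), inequality (7) bounds the first term of $U_d(h)$. For the supremum, write
$$o(y)=o(0)+\int o'(t)\chi_t(y)\,dt,\qquad \chi_t(y)=1\{0<t<y\}-1\{y<t<0\}.$$
Here $o'$ is the derivative. Uniformly over $\mathcal O(\Gamma')$, we have $o(0)\le e^{\Gamma'}$ and $|o'(t)|\le\Gamma'e^{\Gamma'(1+|t|)}$. By the Gaussian tails, $\psi=R\chi_t(Y)(Y-h_Z)$ has $\sigma_z\le C(1+|h_z|)e^{-t^2/16}$. Apply (7) to $R(Y-h_Z)$ and to each of these functions, and integrate over $t$.

For (b), we may assume $h\ne0$, and then
$$\big|\|h\|_{\hat p}-\|h\|_p\big|\le\Big|\sum_z(\hat p_z-p_z)h_z^2\Big|\Big/\|h\|_p.$$
By the bound on the second sum above, the numerator has expectation at most $C\|h\|_\infty\|h\|_p/\sqrt n$. The other assertion follows from $\mathbb E\hat p_z\le p_z$.

Part (c) follows by conditioning on the counts and using the first inequality in (6). ∎

### A.5 Proof of Theorem 2

*Coverage.* Take $\Gamma'=2\Gamma$. By (1),
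$$|\hat T_h-\tau|\le\sum_d\{\hat B_d+U_d(h)\}.$$
By Lemma 3 and Markov's inequality, the following both hold with probability at least $0.95$:
$$\sum_dU_d(h)\le C\Big\{\frac{1+\|h\|_p}{\sqrt n}+\frac{k(1+\|h\|_\infty)}n\Big\},\qquad \|h\|_p\le\|h\|_{\hat p}+\frac{C\|h\|_\infty}{\sqrt n}.$$
Hence (3) is honest for large $C_*$. Lemma 3 and (2) also give
$$\mathbb E|I_h|\le C\Big\{\sum_d\sup_{\tilde o\in\mathcal O(2\Gamma)}\Big|\int\tilde of_d\rho_{d,h}\Big|+\frac{1+\|h\|_p}{\sqrt n}+\frac{k(1+\|h\|_\infty)}n\Big\}.\tag{8}$$
We show that each term is at most $C/(\delta\sqrt n)$ at $(P^*,h^*)$. This suffices, because $1/(\delta\sqrt n)\le2r_{n,k}$.

We use the classical properties of the Gauss rule. Its nodes lie in $(-1,1)$, its weights are positive, and it is exact through degree $2k-1$. For a smooth function, the integral minus the quadrature sum is a positive multiple of the $2k$-th derivative at some point of the interval.

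*Bias.* Exactness gives $\sum_z\lambda_z=4/3$ and $\sum_z\lambda_z(1-x_z^2)=16/15$. Hence $p_z\nu_{dz}=c_0\lambda_z(1-x_z^2)$ with $c_0\asymp1$.

For $\tilde o\in\mathcal O(2\Gamma)$, put $L(x)=\int\tilde o(y)f(y)\phi(y-x)\,dy$ and $Q(x)=L(\delta x)$. Since $\int\tilde o(y)f(y)(y-x)\phi(y-x)\,dy=L'(x)$,
$$\int\tilde of\rho_{d,h^*}=\frac{c_0}\delta\sum_z\lambda_z\{(1-x_z^2)Q'(x_z)-4x_zQ(x_z)\}.\tag{9}$$
For a polynomial $Q$ of degree at most $2k-2$, the sum equals $\int_{-1}^1\{(1-x^2)^2Q(x)\}'\,dx=0$. We may therefore replace $Q$ in (9) by the remainder of its Taylor polynomial of degree $2k-2$ at zero.

Put $j=2k-1$. For $|x|\le1$, the Cauchy–Schwarz inequality gives
$$|L^{(j)}(x)|=\Big|\int(\tilde of)(x+y)H_j(y)\phi(y)\,dy\Big|\le C\sqrt{j!}.$$
So the remainder and its derivative are at most $Cj\delta^j/\sqrt{j!}$ on $[-1,1]$. The bounds $j!\ge(j/e)^j$, $j\ge3k/2$ and $j^{1/j}\le3^{1/3}$ give $j/\sqrt{j!}\le(2/\sqrt k)^j$. Thus (9) is at most
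$$C\delta^{-1}(2\delta/\sqrt k)^{2k-1}\le C/(\delta\sqrt n)$$
in absolute value.

*Variance.* The $2k$-th derivative of $x^{2l}$ is nonnegative, so the rule never overestimates the weighted integral of $x^{2l}$. Summing over $l\ge0$,
$$\sum_z\frac{\lambda_z}{1-x_z^2}\le\int_{-1}^1dx=2.\tag{10}$$
Since $p_z\asymp\lambda_z(1-x_z^2)$, it follows that $1+\|h^*\|_p\le C/\delta$.

*Last term.* Let $l_z$ be the Lagrange basis polynomial for the node $x_z$. Exactness gives $\lambda_z=\int_{-1}^1l_z^2(x)(1-x^2)\,dx$. Markov's polynomial inequality states that $\|l_z'\|_\infty\le(k-1)^2\|l_z\|_\infty$ on $[-1,1]$. Since $\|l_z\|_\infty\ge1$, we have $|l_z|\ge1/2$ on a subinterval of length $1/(2k^2)$. Therefore $\lambda_z\ge1/(32k^4)$.

By (10), $1/(1-x_z^2)\le64k^4$, so $\|h^*\|_\infty\le Ck^4/\delta$. The last term of (8) is at most $Ck^5/(\delta n)$, which is at most $C/(\delta\sqrt n)$ when $k\le n^{1/10}$. ∎

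### A.6 Proof of Theorem 3

From here on, constants may depend on $k$.

**Lemma 4.** Let $\rho(y)=\sum_z(a_z+b_zy)\phi(y-\mu_z)$ with real coefficients and $|\mu_z|\le M$. The four quantities
$$\|\rho\|_*,\qquad\int|\rho|,\qquad\int e^{2\Gamma'(1+|y|)}|\rho(y)|\,dy,\qquad\max_{0\le j<2k}\Big|\int H_j\rho\Big|$$
agree up to factors depending only on $(k,M,\Gamma')$.

*Proof.* The function $u=\rho/\phi$ solves $\prod_z(d/dy-\mu_z)^2u=0$. Consider all real solutions whose initial vector $(u(0),\dots,u^{(2k-1)}(0))$ has norm one, with $\mu\in[-M,M]^k$. This parameter set is compact. The solutions depend continuously on the parameters and satisfy $|u(y)|\le e^{C|y|}$. By dominated convergence, all four quantities, evaluated at $u\phi$, are continuous in the parameters.

The first three are positive because $u$ is continuous and not identically zero. By repeated use of Rolle's theorem, $u$ has at most $2k-1$ real zeros. Some nonzero polynomial $Q$ of degree less than $2k$ therefore satisfies $Qu\ge0$ everywhere. Then $\int Qu\phi>0$, so the fourth quantity is also positive. Compactness and homogeneity finish the proof. ∎

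*Part (ii).* By Lemma 4, $\omega_n(P)\le C\max_d\omega_d^*$. Apply Lemma 2 to a maximizing $d$.

*Part (i).* Fix $d$. We first find $o^\circ\in\mathcal W$ such that $\psi^{o^\circ}$ has mean zero in every cell of group $d$. For $\mathcal W=\mathcal O(\Gamma')$, take $o^\circ=o_d$.

For the exponential class with $k=2$, put
$$\Xi(x)=\log\int f_d(y)\phi(y-x)\,dy,\qquad K(x)=\log\int f_d(y)o_d(y)\phi(y-x)\,dy.$$
These functions are $2\Gamma$-Lipschitz and $4\Gamma$-Lipschitz, respectively. The conditions on $o^\circ(y)=e^{a-\gamma y}$ are
$$a-\gamma\mu_{dz}+\gamma^2/2+\Xi(\mu_{dz}-\gamma)=K(\mu_{dz}),\qquad z=1,2.$$
If $\mu_{d1}=\mu_{d2}$, take $\gamma=0$. Otherwise subtract the two equations and divide by $\mu_{d2}-\mu_{d1}$. The result equates $\gamma$ to a continuous function of $\gamma$ with values in $[-6\Gamma,6\Gamma]$, so it has a solution in that interval. Either equation then determines $a$, which is bounded in terms of $(M,\Gamma)$. Thus $o^\circ\in\mathcal W$ for large $\Gamma'$.

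By Lemma 3(c), $\mathbb E\mathcal J_d(\hat o_d)\le\mathbb E\mathcal J_d(o^\circ)\le C/n$. For any fixed $h$,
$$R\{1+\hat o_d(Y)\}Y=\{RY+(1-R)h_Z\}+R\,\hat o_d(Y)(Y-h_Z)+\psi^{\hat o_d}h_Z.$$
Apply $\widehat{\mathbb E}_d$, subtract (1), and use (2) and the Cauchy–Schwarz inequality. This gives
$$\big|\widehat{\mathbb E}_d[R\{1+\hat o_d(Y)\}Y]-\mathbb E_d[Y]\big|\le U_d(h)+2\int e^{2\Gamma'(1+|y|)}|\rho_{d,h}(y)|\,dy+\mathcal J_d(\hat o_d)^{1/2}\|h\|_{\hat p}.$$

Since $\min\{p_z,1/n\}\le\sqrt{p_z/n}$, Lemma 3(a) gives $\mathbb EU_d(h)\le C(1+\|h\|_p)/\sqrt n$. By Lemma 4, the middle term is at most $C\int|\rho_{d,h}|$. By Lemma 3(b), the last term has expectation at most $C\|h\|_p/\sqrt n$. The estimator does not depend on $h$, so we may take the infimum over $h$ and sum over $d$. ∎

### A.7 Proof of Proposition 1

Suppress $d$. Put $w_z=p_z\nu_z$, $b=h-\mu$ and
$$\mathcal M_b(Q)=\sum_zw_z\{Q'(\mu_z)-b_zQ(\mu_z)\}.$$
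Then $\int H_j\rho_h=\mathcal M_b(x^j)$. The polynomials $x^j$ and $x^j\Omega(x)$, $0\le j<k$, are related to $1,x,\dots,x^{2k-1}$ by a unit triangular matrix with bounded entries. Lemma 4 therefore gives
$$\int|\rho_h|\asymp\sum_{j<k}|\mathcal M_b(x^j)|+\sum_{j<k}\Big|\sum_zw_z\Omega'(\mu_z)\mu_z^j\Big|.\tag{11}$$

The second sum is of the same order as $\beta$. To see this, write $\nu_z=\nu(\mu_z)$, where $1/\nu(x)=\int f(y)\{1+o(y)\}\phi(y-x)\,dy$. Both $\nu$ and $1/\nu$ have derivatives bounded by $C$ through order $k$ on $[-M,M]$. By Newton's formula, the polynomials of degree less than $k$ that interpolate $x^j\nu(x)$ and $x^j/\nu(x)$ at the $\mu_z$ have bounded coefficients. Substituting these polynomials bounds each of the two quantities by a constant times the other.

*Upper bound.* Let $l_z$ be the Lagrange basis for the $\mu_z$, and take
$$b_z=w_z^{-1}\sum_{z'}w_{z'}\,l_z'(\mu_{z'}).$$
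Then $\mathcal M_b$ vanishes on polynomials of degree less than $k$. The separation condition and $w_z\ge c$ give $\|b\|_\infty\le C/\delta$. By (11) and $\delta\le2M$, the infimum for this group is at most $C\{\beta+1/(\delta\sqrt n)\}$. Taking $h=0$ shows that it is also at most $C$.

*Lower bound.* For every $h$, (11) gives $\int|\rho_h|\ge c\beta$. It also gives
$$C\int|\rho_h|\ge|\mathcal M_b(x-\mu_1)|\ge c-C\delta\|b\|_p.$$
Hence either $\int|\rho_h|\ge c$, or $1+\|h\|_p\ge c\|b\|_p\ge c/\delta$. In both cases,
$$\int|\rho_h|+\frac{1+\|h\|_p}{\sqrt n}\ge c\min\Big\{1,\ \beta+\frac1{\delta\sqrt n}\Big\}.$$
Summing over the two groups completes the proof. ∎
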